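\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\def\eps{\varepsilon}
\def\g{\gamma}
\def\E{{\mathbb E}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\A{{\cal A}}
\def\X{{\cal E}}
\def\PP{{\cal P}}
\def\po{{\pi^\circ}}
\def\one{{\bf 1}}
\def\argmax{\mathop{\arg\max}}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Compactness Characterizes Asymptotic Optimality\\ Behind Every Interface
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interface is a known mechanism that relays an agent's actions,
filters its percepts and pays its rewards. For arbitrary classes of
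stochastic environments with finite action and percept sets, we
determine when learning is possible behind every interface, to any
accuracy and confidence fixed in advance. Under geometric discounting,
deterministic asymptotically optimal agents exist in this sense if and
only if the laws induced by each policy are relatively compact in
total variation. An optimistic agent with finitely many hypotheses
then succeeds after a finite opening, and it has a finite error bound.
Relative \emph{weak} compactness of the same laws characterizes both
finite error bounds for randomized agents and asymptotic optimality
for all bounded measurable undiscounted returns.
\end{abstract}

\section{Introduction}

For which classes of environments can a single agent learn to act
optimally in every member? Sunehag and Hutter \cite{SH12} showed that
optimism succeeds if the class is finite and, under further
hypotheses, if it is compact in total variation. Their approach asks
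nothing of the individual environments and restricts only how many
there are. This article finds the weakest restriction of that kind.

No condition on size can be necessary for one fixed task. The class of
all environments that never pay a reward is huge and trivial to learn.
A guarantee that rests on size alone should, however, survive a change
of task. We model such a change by an \emph{interface}, which stands
between agent and environment and plays the part of actuators, sensors
and reward function. A finite class stays finite behind every
interface, while the Markov property can be lost as soon as a sensor
hides the state. We therefore ask which classes are learnable behind
\emph{every} interface. The agent is told the class and the interface,
and its accuracy $\eps$ and confidence $1-\delta$ are chosen
beforehand.

The answer depends only on the sets $\M^\pi$ of probability measures
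on infinite histories that the class $\M$ generates under a policy
$\pi$. Each guarantee in the table is attainable for all interfaces
and all $\eps,\delta$ exactly when every $\M^\pi$ has the stated
property. No countability or measurability of $\M$ is assumed.

\begin{center}\small
\begin{tabular}{llll}
return & agents & guarantee & closure of $\M^\pi$\\ \hline
discounted & deterministic & asymptotic optimality & compact\\
discounted & deterministic & finite error bound & compact\\
discounted & randomized & finite error bound & weakly compact\\
all bounded Borel & either kind & asymptotic optimality & weakly compact
\end{tabular}
\end{center}

Three things follow about guarantees that hold behind every interface.
First, under discounting no deterministic agent reaches more classes
than optimism does: the algorithm of \cite{SH12}, run on a finite
subclass after finitely many prescribed steps, handles all of them.
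Second, for such agents a purely asymptotic guarantee implies a bound
on the number of errors that is uniform over the class. Third, what
randomization adds to finite error bounds is exactly the difference
between compactness and weak compactness. The same difference
separates discounted from undiscounted returns, and it is the
discounted ones that demand more.

These are existence results. Our agents need not be computable, and we
do not bound the length of the prescribed opening. As usual in this
subject, an agent is compared with the best policy from the history it
has actually reached, so irreversible losses are not held against it
later.

\paradot{Related work}
The closest results are \cite{SH12}, its extension \cite{SH15}, and
\cite{LHS13}. The last gives sample-complexity bounds for finite
classes and for classes that are compact with respect to the values of
one task, and shows that a non-compact class may have no such bound.
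That condition is incomparable with ours (Remark \ref{rem:ex}). The
compactness conditions in these papers are sufficient ones, whereas
our negative results apply to every class that violates the condition.
On the other hand, the agents of \cite{SH12} serve all $\eps$ at once,
which we do not claim for ours.

For the class of all computable environments, \cite{LH11} rules out
deterministic asymptotically optimal agents. Two of our negative
results rest on its dilemma between exploring forever and missing a
late opportunity. Randomized agents escape the dilemma on countable
classes \cite{LLOH16,CCH19}, but without an error bound that is
uniform over the class. Average reward on countable classes is studied
in \cite{RH08}, which asks for necessary and sufficient conditions
that do not rely on countability. Theorem \ref{thm:und} answers a
version of that question, for asymptotic optimality behind every
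interface. For passive prediction in total variation, a
characterization of learnable classes is given in \cite{Rya11}.

\paradot{Background}
In step $t\ge1$ the agent takes an action $a_t$ from a finite set $\A$
and receives a percept $e_t$ from a finite set $\X$. The percept
determines a reward $r_t\in[0,1]$. We write $h_t=a_1e_1\ldots a_te_t$.
An environment is a family of distributions $\nu(e|h,a)$, and we put
$\nu(h_t)=\prod_{i\le t}\nu(e_i|h_{i-1},a_i)$. A policy, or agent, is
a family of distributions $\pi(a|h)$. It is deterministic if these are
point masses. The law of the infinite history is $P^\pi_\nu$. For any
$h$, we write $P^\pi_\nu(\cdot|h)$ for the law obtained by continuing
$h$ with $\pi$ and $\nu$. Classes are nonempty, and
$\M^\pi=\{P^\pi_\nu:\nu\in\M\}$. The total variation distance is
$d(P,Q)=\sup_C|P(C)-Q(C)|$.

Until Section \ref{sec:und} we fix $\g\in(0,1)$ and use the normalized
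return and values
$$
 R_t=(1-\g)\sum_{k\ge0}\g^kr_{t+1+k},\qquad
 V^\pi_\nu(h_t)=\E^\pi_\nu[R_t|h_t],\qquad
 V^*_\nu=\sup_\pi V^\pi_\nu .
$$
The supremum is attained by a deterministic policy. In the true
environment $\mu$, time $t$ is an \emph{$\eps$-error} if
$V^*_\mu(h_t)-V^\pi_\mu(h_t)>\eps$. Let $\eps,\delta\in(0,1)$. An
agent is \emph{$(\eps,\delta)$-asymptotically optimal} on $\M$ if, in
every $\mu\in\M$, it makes finitely many $\eps$-errors with
probability at least $1-\delta$. It has an
\emph{$(\eps,\delta)$-error bound} on $\M$ if ``finitely many'' can be
replaced by ``at most $K$'' for some $K<\infty$ that does not depend
on $\mu$.

Call an event \emph{finitely determined} if it depends on finitely
many steps. We use the following standard facts freely. Every Borel
event can be approximated by finitely determined ones, simultaneously
for finitely many measures. Every sequence of laws has a subsequence
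that converges to some law on all finitely determined events. A
randomized policy is a mixture of deterministic ones, obtained by
drawing all its choices in advance. Finally, Ville's inequality says
that a nonnegative supermartingale starting at $1$ ever reaches $1/z$
with probability at most $z$. Likelihood ratios are such
supermartingales under the measure in the denominator.

\paradot{Outline}
Section \ref{sec:int} defines interfaces and the two compactness
conditions, and reduces both conditions to finitely many environments.
Section \ref{sec:det} treats deterministic agents, Section
\ref{sec:ran} randomized agents, and Section \ref{sec:und}
undiscounted returns.

\section{Interfaces and Compact Classes}\label{sec:int}

\begin{definition}[Interface]
An interface $I$ has its own finite action set $\A'$ and finite
percept set $\X'$, with rewards in $[0,1]$. In each step the agent
chooses $a'\in\A'$, the interface draws $a\in\A$, the environment
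answers $a$ with $e\in\X$, and the interface draws $e'\in\X'$. Both
draws follow fixed distributions that may depend on everything that
has happened so far. The environment sees only the inner history
$a_1e_1a_2e_2\ldots$ and the agent only the outer history
$a'_1e'_1a'_2e'_2\ldots$.

The conditional distribution of $e'$, given the outer history and
$a'$, defines an environment $I\nu$ (arbitrarily on impossible outer
histories). We put $I\M=\{I\nu:\nu\in\M\}$.
\end{definition}

The optimal policy of $I\nu$ knows $\nu$, but it too sees only the
outer history. The learner is thus never compared with an agent that
has better sensors.

For a law $P$ and a finite measure $\lambda$, write
$P\preceq_\eta\lambda$ if $P(C)\le\lambda(C)+\eta$ for all events $C$.
For two laws, $P\preceq_\eta Q$ is the same as $d(P,Q)\le\eta$.

\begin{definition}[Compactness along policies]\label{def:comp}
A set $\PP$ of laws is \emph{relatively compact} if for every $\eta>0$
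there is a finite $\PP_0\subseteq\PP$ such that each $P\in\PP$
satisfies $P\preceq_\eta Q$ for some $Q\in\PP_0$. It is
\emph{relatively weakly compact} if for every $\eta>0$ there are a
finite $\PP_0\subseteq\PP$ and $L<\infty$ such that each $P\in\PP$
satisfies $P\preceq_\eta L\sum_{Q\in\PP_0}Q$.

A class $\M$ is \emph{(weakly) compact along policies} if $\M^\pi$ is
relatively (weakly) compact for every, possibly randomized, policy
$\pi$.
\end{definition}

The finite sets may depend on $\pi$, and nothing is required of
conditional laws. The next lemma explains the word ``weakly'': the
failure of (c) is uniform countable additivity, the classical
criterion for relative weak compactness in the Banach space of
measures \cite[Section IV.9]{DS58}.

\begin{lemma}[Escaping mass]\label{lem:esc}
For a set $\PP$ of laws the following are equivalent.
\begin{enumerate}
\item[(a)] $\PP$ is not relatively weakly compact.
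\item[(b)] There are $\eta>0$, laws $P_1,P_2,\ldots\in\PP$ and events
$C_k$ such that $P_k(C_k)>\eta+2^k\sum_{j<k}P_j(C_k)$ for all $k$.
\item[(c)] There are $\eta>0$, laws $P_1,P_2,\ldots\in\PP$ and
disjoint events $D_k$ such that $P_k(D_k)>\eta$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given (a), take an $\eta$ for which the definition fails. Applying the
failure to $\PP_0=\{P_1,\ldots,P_{k-1}\}$ and $L=2^k$ yields (b) by
induction. Given (b), we have $P_k(C_m)<2^{-m}$ for $m>k$. The events
$D_k=C_k\setminus\bigcup_{m>k}C_m$ are disjoint and
$P_k(D_k)>\eta-2^{-k}$, so (c) holds with $\eta/2$ after dropping
finitely many terms. Given (c), every finite measure $\lambda$ has
$\lambda(D_k)\to0$. Hence $P_k\preceq_{\eta/2}\lambda$ fails for large
$k$, which gives (a).
\end{proof}

Both conditions are conditions on size in the sense of the
introduction. The reason is that an interface only garbles
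information, as in \cite{Bla53}.

\begin{lemma}[Inheritance]\label{lem:inh}
If $\M$ is compact along policies, so is $I\M$ for every interface
$I$. The same holds for weak compactness.
\end{lemma}

\begin{proof}
Fix an outer policy $\pi'$. A finite joint history $j$ with inner part
$h$ has probability $g(j)\nu(h)$, where $g$ collects the factors due
to $\pi'$ and $I$. Let $G(h)$ be the sum of $g(j)$ over all $j$ with
inner part $h$. Summing out the last outer percept shows that $G(hae)$
does not depend on $e$. Summing further over the last inner and outer
actions gives $\sum_aG(hae)=G(h)$. So $\pi(a|h)=G(hae)/G(h)$, chosen
arbitrarily if $G(h)=0$, is a policy, and the inner history has law
$P^\pi_\nu$ for every $\nu$.

Let $C$ be an outer event determined by the first $t$ steps. Let
$f(h_t)\in[0,1]$ be the fraction of $G(h_t)$ contributed by joint
histories in $C$. Then $P^{\pi'}_{I\nu}(C)=\int f\,dP^\pi_\nu$, and
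$f$ does not depend on $\nu$. Now $P\preceq_\eta\lambda$ implies
$\int f\,dP\le\int f\,d\lambda+\eta$. Every relation in Definition
\ref{def:comp} therefore passes from $\M^\pi$ to $(I\M)^{\pi'}$, first
for finitely determined events and then for all events.
\end{proof}

There is a circularity to overcome. An agent needs its finite set of
hypotheses in order to act, but that set depends on how it acts.
Moreover, optimal values depend on actions that it never takes. The
following lemma solves both problems, by an argument like the one for
locking sequences in inductive inference \cite{BB75}.

An \emph{opening} $\sigma$ of length $T$ prescribes an action for
every history of length less than $T$. A policy \emph{extends}
$\sigma$ if it takes these actions. The \emph{mixture} of a finite
class $\N$ is an environment $\xi$ with
$\xi(h)=|\N|^{-1}\sum_{\nu\in\N}\nu(h)$ for all $h$.

\begin{lemma}[Finite opening]\label{lem:open}
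Let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\M$ is compact along policies, there are an opening
$\sigma$ and a finite $\N\subseteq\M$ with the following property. For
every deterministic $\pi$ extending $\sigma$ and every $\mu\in\M$,
some $\nu\in\N$ has $d(P^\pi_\mu,P^\pi_\nu)\le\eta$.
\item[(b)] If $\M$ is weakly compact along policies, there are an
opening $\sigma$, a mixture $\xi$ of a finite subclass, and $L\ge1$
such that $P^\pi_\mu\preceq_\eta LP^\pi_\xi$ for every policy $\pi$
extending $\sigma$ and every $\mu\in\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that no pair $(\sigma,\N)$ works. Let $\sigma_0$ be the
empty opening. Given $\sigma_{k-1}$ and $\nu_1,\ldots,\nu_{k-1}$,
there are a deterministic $\pi$ extending $\sigma_{k-1}$ and
$\nu_k\in\M$ with $d(P^\pi_{\nu_k},P^\pi_{\nu_j})>\eta$ for all $j<k$.
These inequalities are witnessed by events determined by the first $T$
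steps, for some $T$ larger than the length of $\sigma_{k-1}$. Let
$\sigma_k$ be the restriction of $\pi$ to histories of length less
than $T$. The inequalities then hold under every policy that extends
$\sigma_k$. The union of all $\sigma_k$ is thus a policy under which
infinitely many laws are pairwise more than $\eta$ apart. This
contradicts compactness.

(b) It is enough to obtain
$P^\pi_\mu\preceq_\eta L\sum_{\nu\in\N}P^\pi_\nu$ for deterministic
$\pi$, since this relation survives mixing over $\pi$. If that is
impossible, repeat the construction, applying the failure in step $k$
with $L=2^k$. It yields $\pi$, $\nu_k$ and a finitely determined $C_k$
with $P^\pi_{\nu_k}(C_k)>\eta+2^k\sum_{j<k}P^\pi_{\nu_j}(C_k)$. Extend
the opening along $\pi$ beyond the time that determines $C_k$. The
limit policy satisfies Lemma \ref{lem:esc}(b), a contradiction.
\end{proof}

\begin{remark}[Examples]\label{rem:ex}
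Finite classes are compact along policies. So are the compact classes
of \cite{SH12}, whose metric is
$\sup_{h,\pi}d(P^\pi_\nu(\cdot|h),P^\pi_{\nu'}(\cdot|h))$. The converse
fails. Let the rewards of $\nu_n$ be fair coin tosses, except that the
prefix $0^n1$ is followed by ones forever. These laws converge in
total variation to that of the fair coin. Yet after the prefix $0^n1$,
the value of $\nu_n$ exceeds that of every other member by $1/2$.

Given an environment $\nu_0$ and $B<\infty$, the class of all $\nu$
with $\mathrm{KL}(P^\pi_\nu\|P^\pi_{\nu_0})\le B$ for all $\pi$ is
weakly compact along policies. Indeed, data processing gives
$P^\pi_\nu(C)\ln(1/P^\pi_{\nu_0}(C))\le B+\ln2$, so one can take
$\PP_0=\{P^\pi_{\nu_0}\}$ and $L=e^{(B+\ln2)/\eta}$. This class need
not be compact along policies. If $\nu_0$ is a fair coin and $B=\ln2$,
it contains for each $n$ the environment whose $n$th toss is always
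$1$, and these have pairwise distance $1/2$.

Coins of different bias have mutually singular laws, so the class of
all coins satisfies neither condition. The same goes for all MDPs or
POMDPs with a given number (at least two) of states. These are listed
as compact in \cite{SH12}, but over an infinite future they are not.
By the theorems below, the known error bounds for MDPs cannot extend
to all interfaces.
\end{remark}

\section{Deterministic Agents}\label{sec:det}

Algorithm \ref{alg:opt} plays an opening and then becomes the
optimistic agent of \cite{SH12} for a finite stochastic class. The
true environment need not be among its hypotheses. Ties are broken by
a fixed rule.

\begin{algorithm}[!h]
\caption{Optimistic Agent ($\po$) with an Opening}\label{alg:opt}
\begin{algorithmic}[1]
\REQUIRE Opening $\sigma$ of length $T$, finite class $\N$, threshold $z\in(0,1)$
\FOR{$t=0,1,2,\ldots$}
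 \STATE $\N_t:=\{\nu\in\N:\nu(h_s)\ge z\max_{\nu'\in\N}\nu'(h_s)\text{ for all }s\le t\}$
 \IF{$t<T$}
  \STATE Take the action $\sigma(h_t)$
 \ELSIF{$\N_t\ne\emptyset$}
  \STATE Pick $\nu_t\in\argmax_{\nu\in\N_t}V^*_\nu(h_t)$ and take an optimal action for $\nu_t$
 \ELSE
  \STATE Take a fixed default action
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Characterization, Deterministic Agents]\label{thm:det}
For every $\g\in(0,1)$ and every class $\M$ the following are
equivalent.
\begin{enumerate}
\item[(i)] $\M$ is compact along policies.
\item[(ii)] For every interface $I$ and all $\eps,\delta\in(0,1)$,
Algorithm \ref{alg:opt} has an $(\eps,\delta)$-error bound on $I\M$
for some opening, some finite $\N\subseteq I\M$ and some threshold.
\item[(iii)] For every interface $I$ and all $\eps,\delta\in(0,1)$,
some deterministic agent is $(\eps,\delta)$-asymptotically optimal on
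$I\M$.
\end{enumerate}
\end{theorem}

We need two lemmas. The first is a standard Hellinger estimate;
compare \cite{HM07}.

\begin{lemma}[Surviving hypotheses predict well]\label{lem:hel}
Let $P,Q$ be laws of a sequence $\omega_1\omega_2\ldots$ of symbols
from finite alphabets, and let $z\in(0,1)$. Let $\tau$ be the first
$t$ with $Q(\omega_{1:t})<zP(\omega_{1:t})$. Let $d_t$ be the total
variation distance between the two conditional laws of $\omega_{t+1}$
given $\omega_{1:t}$. Then $\E_P\sum_{t<\tau}d_t^2\le4+\ln(1/z)$.
\end{lemma}

\begin{proof}
Put $b_t=1-\sum_x\sqrt{P(x|\omega_{1:t})Q(x|\omega_{1:t})}\in[0,1]$,
so that $d_t^2\le2b_t$. The process
$Y_t=\sqrt{Q(\omega_{1:t})/P(\omega_{1:t})}\,\exp(\sum_{s<t}b_s)$ is a
$P$-supermartingale with $Y_0=1$. Ville's inequality gives
$\E_P\ln\sup_tY_t\le1$. For $t<\tau$ we have
$\sum_{s<t}b_s\le\ln Y_t+\frac12\ln(1/z)$. Allowing $1$ for the last
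term, we get $\E_P\sum_{t<\tau}b_t\le2+\frac12\ln(1/z)$.
\end{proof}

Let $U_t=\max_{\nu\in\N_t}V^*_\nu(h_t)$ be the optimistic value, with
$U_t=0$ if $\N_t$ is empty. The second lemma says that the agent
usually obtains this value when the truth lies in $\N$. Sharper bounds
for finite classes are known \cite{LHS13}, but this one is enough.

\begin{lemma}[Optimistic values are attained]\label{lem:opt}
For every $\nu\in\N$,
$$
 \E^\po_\nu\sum_{t\ge T}\big(U_t-V^\po_\nu(h_t)\big)_+^2
 \;\le\;B:=\frac{2|\N|(5+\ln(1/z))}{(1-\g)^2}.
$$
\end{lemma}

\begin{proof}
For $t\ge T$, let $d_t$ be the total variation distance between
$\nu_t(\cdot|h_t,a_{t+1})$ and $\nu(\cdot|h_t,a_{t+1})$, and let $J_t$
indicate that $\nu_t\notin\N_{t+1}$. Set both to $0$ if $\N_t$ is
empty. Since $V^*_{\nu_t}(h_{t+1})\le U_{t+1}+J_t$, the Bellman
equation for $\nu_t$ gives
$$
 U_t\le\E^\po_\nu\big[(1-\g)r_{t+1}+\g U_{t+1}+d_t+J_t\,\big|\,h_t\big].
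$$
Iterating this and applying Jensen's inequality,
$$
 \big(U_t-V^\po_\nu(h_t)\big)_+^2\le\frac1{1-\g}\,
 \E^\po_\nu\Big[\sum_{k\ge0}\g^k(d_{t+k}+J_{t+k})^2\,\Big|\,h_t\Big].
$$
So the expectation in the lemma is at most
$2(1-\g)^{-2}\,\E^\po_\nu\sum_t(d_t^2+J_t)$. Clearly
$\sum_tJ_t\le|\N|$. Any $\nu'\in\N_t$ has $\nu'(h_s)\ge z\nu(h_s)$ for
all $s\le t$. Applying Lemma \ref{lem:hel} to each $\nu'\in\N$ thus
gives $\E^\po_\nu\sum_td_t^2\le|\N|(4+\ln(1/z))$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:det})}
Clearly (ii) implies (iii).

\smallskip\noindent\emph{(i) implies (ii).}
By Lemma \ref{lem:inh} we may write $\M$ for $I\M$. Put
$\alpha=\eps/3$ and $\eta=\alpha\delta/18$. Take $\sigma$ and $\N$
from Lemma \ref{lem:open}(a), and put $z=\delta/(3|\N|)$. By Ville's
inequality and a union bound, under any policy each $\nu\in\N$ is ever
excluded from $\N_t$ with $\nu$-probability at most $\delta/3$. Fix
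the true environment $\mu\in\M$. We bound the probabilities of three
bad events.

The first is that $V^*_\mu(h_t)>U_t+\alpha$ for some $t\ge T$. Let
$\tau$ be the first such time. Let $\pi'$ follow $\po$ until $\tau$
and a deterministic $\mu$-optimal policy from then on. It extends
$\sigma$, so some $\nu'\in\N$ has
$d(P^{\pi'}_\mu,P^{\pi'}_{\nu'})\le\eta$. Put
$$
 S=\{\tau<\infty,\ \nu'\in\N_\tau\},\qquad f=\one_S\,(R_\tau-U_\tau).
$$
Then $\E^{\pi'}_\mu f\ge\alpha P^{\pi'}_\mu(S)$. Also
$\E^{\pi'}_{\nu'}f\le0$, because $V^*_{\nu'}(h_\tau)\le U_\tau$ on
$S$. As $|f|\le1$, it follows that $P^{\pi'}_\mu(S)\le2\eta/\alpha$.
Under $P^{\pi'}_\mu$, the hypothesis $\nu'$ is excluded with
probability at most $\delta/3+\eta$. Since $\pi'$ and $\po$ agree
until $\tau$,
$$
 P^\po_\mu(\tau<\infty)\le2\eta/\alpha+\delta/3+\eta .
$$

Now choose $\nu\in\N$ with $d(P^\po_\mu,P^\po_\nu)\le\eta$. The second
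bad event is that $V^\po_\nu(h_t)>V^\po_\mu(h_t)+\alpha$ for some $t$.
Let $\rho$ be the first such time. The function
$\one_{\rho<\infty}(V^\po_\nu(h_\rho)-R_\rho)$ has mean $0$ under
$\nu$ and mean at least $\alpha P^\po_\mu(\rho<\infty)$ under $\mu$.
So this event has probability at most $2\eta/\alpha$.

The third is that $U_t>V^\po_\nu(h_t)+\alpha$ for more than
$K=3B/(\alpha^2\delta)$ times $t\ge T$. By Lemma \ref{lem:opt} and
Markov's inequality it has probability at most $\delta/3$ under $\nu$,
and so at most $\delta/3+\eta$ under $\mu$.

The three bounds add up to at most $6\eta/\alpha+2\delta/3=\delta$.
Outside the bad events,
$$
 V^*_\mu(h_t)\le U_t+\alpha\le V^\po_\nu(h_t)+2\alpha\le V^\po_\mu(h_t)+\eps
$$
for all but $T+K$ times $t$. This number does not depend on $\mu$.

\smallskip\noindent\emph{(iii) implies (i).}
Suppose that $\M^\pi$ is not relatively compact. Then there are
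$\eta\in(0,1)$ and $\nu_1,\nu_2,\ldots\in\M$ whose laws
$P_k=P^\pi_{\nu_k}$ are pairwise more than $\eta$ apart. We may assume
that they converge to a law $Q$ on finitely determined events. The law
$Q$ need not come from $\M$. Fix any $\mu\in\M$ and put $P=P^\pi_\mu$.
We construct lottery tickets that are fair under both $P$ and $Q$,
each of which is favorable under some $P_k$. They play the role of an
infinite eluder sequence \cite{RV13}.

\emph{The tickets.} For a signed measure $m$ let
$\|m\|=\sup_{|\psi|\le1}\int\psi\,dm$. Let $\|m\|_t$ be the same
supremum over functions of $h_t$, so that $\|m\|_t\uparrow\|m\|$. Note
that $\|P_j-P_k\|>2\eta$ for $j\ne k$.

Start with $t_0=k_0=0$. Given $t_{n-1}$, let $W$ be the
finite-dimensional space spanned by the restrictions of $P$ and of $Q$
to the cylinders of length $t_{n-1}$. Only finitely many $P_k$ lie
within $\eta/2$ of $W$. Otherwise $W$ would contain a bounded infinite
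set whose points are more than $\eta$ apart. Choose $k_n>k_{n-1}$ such
that $P_{k_n}$ is at distance more than $\eta/2$ from $W$. By Dini's
theorem, $\|\cdot\|_t\to\|\cdot\|$ uniformly on the unit sphere of
$W+\mathbb RP_{k_n}$. So for some $t_n>t_{n-1}$, the distance exceeds
$\eta/2$ also in $\|\cdot\|_{t_n}$. The Hahn--Banach theorem, applied
to measures on histories of length $t_n$, gives a function $\psi_n$ of
$h_{t_n}$ with $|\psi_n|\le1$ that annihilates $W$ and has mean above
$\eta/2$ under $P_{k_n}$. That is,
\begin{equation}\label{eq:psi}
 \E_P[\psi_n|h_{t_{n-1}}]=0,\qquad
 \E_Q[\psi_n|h_{t_{n-1}}]=0,\qquad
 \E_{P_{k_n}}\psi_n>\eta/2 .
\end{equation}
Given the inner history, let $X_1,X_2,\ldots$ be independent bits with
means $(1+\psi_n)/2$. By \eqref{eq:psi}, they are unconditionally
independent fair bits if the inner history has law $P$ or $Q$.

\emph{The interface.} The interface draws inner actions from $\pi$,
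whatever the agent does. In each step it offers at most one ticket,
following a fixed schedule that offers ticket $n$ infinitely often but
only after step $t_n$. The agent can bet or pass, and it sees only its
rewards. Betting on an unused ticket $n$ pays $X_n$ and uses the
ticket up. In all other cases the reward is $1/2+\kappa$, where
$\kappa=\eta/16$.

\emph{No agent succeeds.} Let $\eps=(1-\g)\kappa/2$ and
$\delta=\kappa$. Suppose that a deterministic agent is
$(\eps,\delta)$-asymptotically optimal on $I\M$. In $I\mu$ every
unused ticket has conditional mean $1/2$. So the optimal value is
$1/2+\kappa$, and using a ticket loses at least $(1-\g)\kappa>\eps$.
Hence there is a time $s$ such that the event $F$ that no ticket is
used after step $s$ has probability at least $1-2\delta$ in $I\mu$.

The outer history evolves deterministically while no ticket is used.
So $F$ is determined by the outer history $h'_s$, which is a function
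of $X_1,\ldots,X_s$. As $n\to\infty$, the law of these bits under
$P_{k_n}$ tends to their law under $Q$, which equals their law under
$P$. We can therefore fix $n>s$ such that $F$ has probability at least
$1-3\delta$ in $I\nu_{k_n}$.

In that environment put $Y=\E[2X_n-1|h'_s]$. Since $Y\le1$ and
$\E Y>\eta/2$, the event $\{Y>\eta/4\}$ has probability more than
$\eta/4=4\delta$. So $F\cap\{Y>\eta/4\}$ has probability more than
$\delta$. On this event the agent earns $1/2+\kappa$ forever after
step $s$, and nothing further is revealed. Ticket $n$ remains unused,
with conditional mean above $1/2+2\kappa$. Each time it is offered,
the agent falls short of the optimal value by more than
$(1-\g)\kappa>\eps$. This happens infinitely often, a contradiction.
\end{proof}

\section{Randomized Agents}\label{sec:ran}

A randomized agent can explore with a small probability in every step
without making an $\eps$-error. It can thus afford to test infinitely
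many hypotheses, provided that the truth is never much more likely
than one fixed predictor.

\begin{theorem}[Characterization, Randomized Agents]\label{thm:ran}
For every $\g\in(0,1)$ and every class $\M$ the following are
equivalent.
\begin{enumerate}
\item[(i)] $\M$ is weakly compact along policies.
\item[(ii)] For every interface $I$ and all $\eps,\delta\in(0,1)$,
some possibly randomized agent has an $(\eps,\delta)$-error bound on
$I\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} Again write $\M$ for $I\M$. Put
$\alpha=\eps/5$, $\theta=\alpha(1-\g)$ and $\eta=\delta/4$, and choose
$H$ with $\g^H\le\alpha$. Take $\sigma,\xi,L$ from Lemma
\ref{lem:open}(b), and let $T$ be the length of $\sigma$. After the
opening, the agent $\pi$ takes a uniformly random action with
probability $\theta$ and a $\xi$-optimal action otherwise. For
$t\ge T$ this gives
$V^\pi_\xi(h_t)\ge V^*_\xi(h_t)-\theta/(1-\g)=V^*_\xi(h_t)-\alpha$.

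Fix $\mu\in\M$. Let $d_t$ be the total variation distance between the
laws of the next $H$ steps under $P^\pi_\mu(\cdot|h_t)$ and
$P^\pi_\xi(\cdot|h_t)$. After the opening, $\pi$ gives every action
probability at least $\theta/|\A|$. So for $t\ge T$, the corresponding
distance under any other policy is at most $(|\A|/\theta)^Hd_t$. If
$d_t\le c:=\alpha(\theta/|\A|)^H$, the values of each policy in $\mu$
and in $\xi$ therefore differ by at most $2\alpha$, and
$V^*_\mu(h_t)-V^\pi_\mu(h_t)\le5\alpha=\eps$.

Let $z=\eta/L$ and let $\tau$ be the first $t$ with
$\xi(h_t)<z\mu(h_t)$. Ville's inequality gives
$P^\pi_\xi(\tau<\infty)\le z$, so
$P^\pi_\mu(\tau<\infty)\le Lz+\eta=\delta/2$. Apply Lemma
\ref{lem:hel} with blocks of $H$ steps as symbols, once for each of
the $H$ possible alignments of the blocks. This gives
$\E^\pi_\mu\sum_{t<\tau}d_t^2\le H(4+\ln(1/z))$. By Markov's
inequality, with probability at least $1-\delta$ there are at most
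$T+2H(4+\ln(1/z))/(c^2\delta)$ errors.

\smallskip\noindent\emph{(ii) implies (i).}
Suppose that $\M^\pi$ is not relatively weakly compact, and take
$\eta,P_k,D_k$ from Lemma \ref{lem:esc}(c). For each $j\ge1$, put
$m=3^j$ and relabel the first $2^m$ pairs as $(P_w,D_w)$ with
$w\in\{0,1\}^m$. Approximating the disjoint events $D_w$, we find a
$\{0,1\}^m$-valued function $W^j$ of finitely many inner steps with
$P_w(W^j=w)>\eta$ for all $w$.

The interface draws inner actions from $\pi$ and holds quizzes
$j=1,2,\ldots$ in order, at fixed disjoint times. Quiz $j$ starts
after $W^j$ is determined and lasts $3^j$ steps. The outer actions are
$0$ and $1$. Step $i$ of the quiz pays $1$ if the action equals the
bit $W^j_i$. All other rewards are $0$, and only rewards are shown.
Either action reveals the bit, so actions have no effect on what is
learned. Consequently $V^*$ exceeds the agent's value by at least
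$1-\g$ times the expected reward lost in the next step.

Let $\eps=(1-\g)/8$ and $\delta=\eta/4$, and fix an agent and a number
$K$. Consider quiz $j$, and let $y$ list the answers to the earlier
quizzes. There are at most $2^{m/2}$ possible values of $y$. Call
position $i$ \emph{missed} if the agent's policy gives the correct bit
probability at most $1/2$ there.

In the environment with inner law $P_w$, the event
$$
 G_w=\{W^j=w\}\cap\{P_w(W^j=w\,|\,y)\ge\eta/2\}
$$
has probability more than $\eta/2$. On $G_w$, the successive
conditional probabilities of the correct bits have product at least
$\eta/2$. So at most $\ell=\lceil\log_{4/3}(2/\eta)\rceil$ of them are
below $3/4$. A miss at any other position loses expected reward at
least $1/4$, and is an $\eps$-error. On $G_w$, an agent with at most
$K$ errors therefore has at most $n=\lceil K\rceil+\ell$ misses.

Fix $y$ and the agent's random choices. An answer string is then
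determined by its missed positions and its bits at those positions. So
at most $(2m+1)^n$ strings produce at most $n$ misses. The agent's
random choices are independent of the inner history. Summing over $w$
and $y$ gives
$$
 \sum_w P_w(G_w\text{ and at most $K$ errors})\le2^{m/2}(2m+1)^n ,
$$
where $P_w$ now includes those choices. There are $2^m$ terms, so for
large $j$ one of them is below $\eta/4$. In the corresponding
environment the agent makes more than $K$ errors with probability more
than $\delta$.
\end{proof}

\section{Undiscounted Returns}\label{sec:und}

Now let the return be any Borel function $u$ from the agent's infinite
histories to $[0,1]$. Examples are the long-run average reward
$\liminf_n\frac1n\sum_{t\le n}r_t$ and the indicator of a temporal
specification. In this section
$$
 V^\pi_\nu(h)=\E^\pi_\nu[u|h],\qquad V^*_\nu(h)=\sup_\pi V^\pi_\nu(h),
$$
and errors and asymptotic optimality refer to these values. The return
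is not rescaled as time passes, so this criterion does not contain the
discounted one.

Two facts from gambling theory \cite{DS65} hold under $P^\pi_\nu$ for
every $\pi$. First, $V^\pi_\nu(h_t)\to u$ almost surely, by L\'evy's
theorem. Second, $V^*_\nu(h_t)$ is a bounded supermartingale, because
near-optimal continuations can be spliced together. It therefore
converges almost surely.

A weakly compact class may hold infinitely many distinct hopes, so we
cannot try them one by one. Algorithm \ref{alg:und} is optimistic
about outcomes instead. Like the bandit algorithm of \cite{KCG12}, it
acts on an upper quantile under a mixture $\xi$. Given
$\alpha,\beta>0$, call $h_t$ \emph{promising} if some deterministic
policy $\pi$ satisfies
$$
 P^\pi_\xi\big(u>V^*_\xi(h_t)+\alpha\,\big|\,h_t\big)>\beta .
$$
Since $V^*_\xi(h_s)\ge V^\pi_\xi(h_s)\to u$, Fatou's lemma then gives
an $m\ge1$ with
\begin{equation}\label{eq:gamble}
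 P^\pi_\xi\big(V^*_\xi(h_{t+m})>V^*_\xi(h_t)+\alpha\,\big|\,h_t\big)>\beta .
\end{equation}
Fix such a pair $(\pi,m)$ for each promising history. To \emph{gamble}
is to follow $\pi$ for $m$ steps.

\begin{algorithm}[!h]
\caption{Optimistic Agent ($\po$) for an Undiscounted Return}\label{alg:und}
\begin{algorithmic}[1]
\REQUIRE Opening $\sigma$, mixture $\xi$, numbers $\alpha,\beta>0$
\STATE Play the opening $\sigma$
\FOR{$n=1,2,\ldots$}
 \STATE At the current history $h$, pick a deterministic plan $\pi_n$ with
 $V^{\pi_n}_\xi(h)\ge V^*_\xi(h)-\alpha\beta2^{-n}$
 \STATE Follow $\pi_n$ as long as the current history is not promising
 \STATE Gamble
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Characterization, Undiscounted Returns]\label{thm:und}
For every class $\M$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\M$ is weakly compact along policies.
\item[(ii)] For every interface $I$, every Borel return $u$ with
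values in $[0,1]$ and all $\eps,\delta\in(0,1)$, the deterministic
Algorithm \ref{alg:und} with suitable inputs is
$(\eps,\delta)$-asymptotically optimal on $I\M$.
\item[(iii)] For every interface $I$ and all $\eps,\delta\in(0,1)$,
some possibly randomized agent is $(\eps,\delta)$-asymptotically
optimal on $I\M$ for the return $\liminf_n\frac1n\sum_{t\le n}r_t$.
\end{enumerate}
\end{theorem}

The main point is that the agent stops gambling without having to
exclude any hypothesis.

\begin{lemma}[Gambling stops]\label{lem:stop}
With $P^\po_\xi$-probability at least $1-\beta$, some plan $\pi_n$ is
followed forever and $\limsup_tV^*_\xi(h_t)\le u+\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:gamble}, each gamble raises $V^*_\xi$ by more than
$\alpha$ with conditional probability more than $\beta$. By the
conditional Borel--Cantelli lemma, infinitely many gambles would
almost surely produce infinitely many such rises. But $V^*_\xi(h_t)$
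converges. So almost surely some plan is followed forever.

If $\pi_n$ is run forever from the history where it was picked, then
$\lim_tV^*_\xi(h_t)-u$ is almost surely nonnegative and has mean at
most $\alpha\beta2^{-n}$. It therefore exceeds $\alpha$ with
probability at most $\beta2^{-n}$. This also bounds the probability
that the agent keeps $\pi_n$ forever and the difference exceeds
$\alpha$. Now sum over $n$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:und})}
Clearly (ii) implies (iii).

\smallskip\noindent\emph{(i) implies (ii).}
Write $\M$ for $I\M$. Put $\alpha=\eps/4$ and $\eta=\alpha\delta/4$.
Take $\sigma,\xi,L$ from Lemma \ref{lem:open}(b), and put
$\beta=\eta/L$. Fix $\mu\in\M$. Under any policy extending $\sigma$,
an event of $\xi$-probability at most $\beta$ has $\mu$-probability at
most $2\eta$. In particular, the conclusion of Lemma \ref{lem:stop}
fails with $P^\po_\mu$-probability at most $2\eta$.

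Let $\tau$ be the first time after the opening at which $h_t$ is not
promising and $V^*_\mu(h_t)>V^*_\xi(h_t)+2\alpha$. Let $\pi'$ follow
$\po$ until $\tau$, and from then on a policy whose $\mu$-value
exceeds $V^*_\xi(h_\tau)+2\alpha$. Put
$$
 C=\{\tau<\infty,\ u>V^*_\xi(h_\tau)+\alpha\}.
$$
Since $h_\tau$ is not promising, $P^{\pi'}_\xi(C)\le\beta$. Since
$u\le1$, we have $P^{\pi'}_\mu(C)\ge\alpha P^\po_\mu(\tau<\infty)$.
Hence $P^\po_\mu(\tau<\infty)\le2\eta/\alpha$.

With probability at least $1-2\eta-2\eta/\alpha\ge1-\delta$, therefore,
$\tau=\infty$ and the conclusion of Lemma \ref{lem:stop} holds. Then
no late history is promising, and
$$
 \limsup_tV^*_\mu(h_t)\le\limsup_tV^*_\xi(h_t)+2\alpha\le u+3\alpha .
$$
Because $V^\po_\mu(h_t)\to u$ almost surely and $3\alpha<\eps$, there
are only finitely many errors.

\smallskip\noindent\emph{(iii) implies (i).}Suppose that $\M^\pi$ is not relatively weakly compact. Take $\eta$,
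$P_k=P^\pi_{\nu_k}$ and $D_k$ from Lemma \ref{lem:esc}(c). We may
assume that $P_k\to Q$ on finitely determined events. Fix any
$\mu\in\M$, and put $P=P^\pi_\mu$ and $\theta=\eta/10<0.1$. The $D_k$
are disjoint, so after dropping finitely many we have
$(P+Q)(\bigcup_kD_k)<\theta$. By outer regularity there is an open
$C\supseteq\bigcup_kD_k$ with $(P+Q)(C)<\theta$. Let $C_t$ be the
union of the cylinders of length $t$ contained in $C$, so that
$C_t\uparrow C$.

The interface draws inner actions from $\pi$ and shows only rewards.
The agent can wait or try. A try in step $t$ succeeds if the inner
history lies in $C_t$, and from then on all rewards are $1$. Before
any success, the reward in step $t$ is $0$ if there was a try in some
step $s$ with $s\le t\le s^2$, and it is $1/2$ otherwise. The return
is thus $1$ after a success, $1/2$ after finitely many failed tries,
and $0$ after infinitely many. The optimal value is always at least
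$1/2$.

Let $\eps=\eta/4$ and $\delta=1/4$, and suppose that an agent is
$(\eps,\delta)$-asymptotically optimal on $I\M$. Its \emph{idle run}
is the run it would produce if all tries failed. This depends only on
its own random choices. In $I\mu$ the inner history avoids $C$ with
probability more than $0.9$, independently of those choices, and the
actual run is then the idle run. Infinitely many failed tries mean
infinitely many errors. So the idle run has infinitely many tries with
probability at most $\delta/0.9<0.3$. Choose $s$ such that, with
probability more than $0.7$, it has no try after step $s$.

Since $Q(C_s)<\theta$, we can choose $k$ with $P_k(C_s)<\theta$. In
$I\nu_k$, with probability more than $0.7\cdot0.9>\delta$, the inner
history avoids $C_s$ and the idle run has no try after step $s$. The
actual run is then the idle run, and the agent's value tends to $1/2$.
At any time on this run, all that has been revealed is that the inner
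history avoids a certain subset of $C_s$. So $C$ has conditional
probability at least $P_k(C)-P_k(C_s)>0.9\eta$. Waiting long enough
and trying once shows that the optimal value stays above
$1/2+0.45\eta$. The agent therefore makes infinitely many errors, a
contradiction.
\end{proof}

\section{Conclusions}

Among the assumptions on a class that are inherited through
interfaces, compactness along policies is the weakest that guarantees
deterministic $(\eps,\delta)$-asymptotically optimal agents for all
$\eps,\delta$ under geometric discounting. Optimism over finitely many
hypotheses, after a finite opening, attains this guarantee. Weak
compactness along policies plays the same role for randomized error
bounds and for undiscounted returns.

We leave three questions open. The first is to characterize the
classes for which, behind every interface, one deterministic agent
serves all $\eps$ at once. The second is to find the condition for
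randomized asymptotic optimality without a uniform error bound, which
holds for every countable class by \cite{CCH19}. The third is to
determine the best error bound from the geometry of the sets $\M^\pi$.

\end{document}
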